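# Reducing Elliptical Graphical Models to Gaussian Ones via a Stochastic Tslope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tlasso and Tslope fit graphical models to heavy-tailed data by reweighting the observations and treating the reweighted covariance matrix as if it came from a Gaussian sample. We show that this can be made correct in total variation. We construct a stochastic version of Tslope whose reweighted covariance matrix is, up to a scalar factor, close to a Wishart matrix. For $n$ observations and a well-conditioned model with $p$ nodes and at most $s\ge p$ edges, the distance is at most a constant times
$$\sqrt{\frac{s\log(ep^2/s)}{p\,\min(n,p)}}.$$
This holds for every elliptical distribution, without moment conditions or knowledge of $s$. No observation is lost if the centre is known, and an arbitrarily small fraction is lost otherwise. Every error rate and power function of every scale-invariant Gaussian procedure therefore carries over to heavy-tailed data. We also prove a lower bound for all possible reductions. When $n$ is at least of order $p$, the elliptical and Gaussian experiments for the shape matrix are asymptotically equivalent if and only if $s=o(p^2)$.

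## 1 Introduction

Asset returns and gene expression levels often have heavier tails than the normal distribution, yet most tools for learning networks from them are calibrated under normality. In a Gaussian graphical model, the edges are the nonzero off-diagonal entries of the precision matrix. The graphical lasso (Glasso) estimates this matrix by $\ell_1$-penalized likelihood (Banerjee et al., 2008; Friedman et al., 2008). Gslope (Riccobello et al., 2022) uses the sorted $\ell_1$ norm of Bogdan et al. (2015) instead. Given a sample correlation matrix $\widehat R$, it maximizes
$$\log\det\Theta-\operatorname{tr}(\Theta\widehat R)-J_\lambda(\Theta),\qquad J_\lambda(\Theta)=\sum_{k=1}^m\lambda_k|\theta|_{(k)},\tag{1}$$
where $m=p(p-1)/2$ and $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ are the absolute entries above the diagonal. Its tuning sequences are built from Student quantiles, which are appropriate because the Gaussian sample covariance matrix is Wishart.

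The usual model for heavy tails is the elliptical one,
$$x=\mu+\xi\,\Psi^{1/2}u.\tag{2}$$
Here $u$ is uniform on the unit sphere of $\mathbb R^p$, the radius $\xi>0$ is independent of $u$, and the shape matrix $\Psi$ is identified up to a scalar. The graph is the support of $\Theta=\Psi^{-1}$, and a missing edge means a zero partial correlation.

For the multivariate $t$-distribution, Finegold and Drton (2011) proposed Tlasso. This is an EM algorithm that downweights observations with large Mahalanobis distance and applies Glasso to the reweighted covariance matrix. Tslope (Riccobello et al., 2022) does the same with Gslope. Its authors kept the Gaussian tuning sequence and saw in simulations that it still controlled the rate of false edges between distinct connectivity components. This raises a general question. When $p$ is large, can reweighting turn a heavy-tailed sample into a Gaussian one for all statistical purposes?

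Earlier results compare the two models through particular estimators or losses. Hejný et al. (2026) derive the limit laws of Gslope and Tslope for fixed $p$. In high dimensions, Gaussian rates of convergence are attained with Kendall's tau (Liu et al., 2012) and, up to a bias term, with spatial signs (see Feng, 2026). Inference then needs a separate calibration (Barber and Kolar, 2018). The estimator of Tyler (1987) is known to be close to the covariance matrix of a latent Gaussian sample, in asymptotic variance (Drašković and Pascal, 2018) and in matrix norms (Zhang et al., 2016; Goes et al., 2020). Such approximations do not by themselves transfer the law of a selected graph. To our knowledge, no total variation approximation of this kind was available.

In this article we answer the question. We replace the E-step of Tslope by a random draw, as in stochastic EM (Celeux and Diebolt, 1985), and prove that the reweighted covariance matrix is close in total variation to a multiple of a Wishart matrix. The result allows $p\gg n$ and requires no irrepresentability, signal strength or maximum degree condition (Section 2). Section 3 shows that when $n\gtrsim p$ no other reduction works for a larger range of sparsity. Section 4 presents the main tool, a Wishart approximation theorem whose constant depends on neither $n$ nor $p$.

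Throughout, $W_p(N,\Psi)$ is the law of the sum of $N$ outer products of independent $\mathcal N_p(0,\Psi)$ vectors; it is singular if $N<p$. We write $[S]=S/\operatorname{tr}S$, and $d_{TV}$ for the total variation distance between laws. The direction of a vector $x$ is $x/|x|$.

## 2 Stochastic Tslope

### 2.1 Definition

Let $x_1,\dots,x_n$ be independent copies of (2). We arrange them into $\ell$ blocks $X_1,\dots,X_\ell$ of size $q\times p$.

- If $\mu$ is known, take $q=1$, $\ell=n$ and $X_k=(x_k-\mu)'$.
- If $\mu$ is unknown, fix $1\le q<p$ and form $\ell=\lfloor n/(q+1)\rfloor$ disjoint groups of $q+1$ observations. In each group, subtract the last observation from the other $q$.

In both cases the blocks are independent and have rank $q$, and the law of $X_k\Psi^{-1/2}$ is invariant under right multiplication by orthogonal matrices. Put $N=\ell q$ and $n_0=\lfloor\ell/3\rfloor$, and assume $n_0\ge1$.

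For a set $I$ of blocks and a positive definite matrix $\widehat\Theta$, the *stochastic E-step* returns
$$S(I,\widehat\Theta)=\sum_{k\in I}X_k'\tau_kX_k,\qquad \tau_k=(X_k\widehat\Theta X_k')^{-1/2}\,V_k\,(X_k\widehat\Theta X_k')^{-1/2},\tag{3}$$
where the $V_k\sim W_q(p,I_q)$ are drawn independently. For $q=1$, the weight $\tau_k$ is a $\chi^2_p$ variable divided by the squared Mahalanobis distance. This is the conditional Gamma law of the latent scale used by Tslope, with the degrees of freedom set to zero.

A *pilot* is any estimator that maps the directions $y_1,\dots,y_{n_0}$ of $n_0$ vectors to a positive definite matrix. Our default is the following *sorted $\ell_1$ pilot*. Set
$$\widetilde R_{ij}=\sin\Big(\frac{\pi}{2n_0}\sum_k\operatorname{sign}(y_{ki}y_{kj})\Big),\qquad \widehat D_{ii}=\prod_k|y_{ki}|^{1/n_0},$$
with $\widehat D$ diagonal. Let $\widehat\Omega$ maximize (1) over matrices with spectrum in $[1/\kappa,\kappa]$, using the input $\widetilde R$ and the weights
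$$\lambda_k=9\sqrt{\log(em/k)/n_0}.$$
The pilot returns $\widehat D^{-1}\widehat\Omega\widehat D^{-1}$.

> **Algorithm 1 (Stochastic Tslope).**
>
> 1. Split the blocks into folds $I_1,I_2,I_3$, each of size $n_0$ or $n_0+1$.
> 2. Compute the pilot $\widehat\Theta_1$ from the first rows of $n_0$ blocks of $I_1$. Set $S_2=S(I_2,\widehat\Theta_1)$ and $S_3=S(I_3,\widehat\Theta_1)$.
> 3. Factor $[S_2]=Y'Y$, where $Y$ has $q|I_2|$ rows, and draw a Haar orthogonal matrix $O$. Compute the pilot $\widehat\Theta_2$ from the first $n_0$ rows of $OY$.
> 4. Rescale $\widehat\Theta_2$ so that $\operatorname{tr}(\widehat\Theta_2S_3)=\operatorname{tr}(\widehat\Theta_1S_3)$. Set $S_1=S(I_1,\widehat\Theta_2)$.
> 5. Form $S=S_1+S_2+S_3$. Apply Gslope, with any desired tuning sequence, to the correlation matrix of $S$.

The algorithm solves three convex programs and uses no information about the law of $\xi$. Estimating the second pilot from the part of the sample that has already been made Gaussian follows a device of Nussbaum (1996).

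### 2.2 Distribution of the reweighted covariance matrix

Let $\mathcal P(s,\kappa)$ be the set of positive definite $\Psi$ whose graph has at most $s$ edges and whose correlation matrix has spectrum in $[1/\kappa,\kappa]$. The value $\kappa=\infty$ means that the spectrum is unrestricted. These classes increase with $s$, and we take $p\le s\le m$.

**Theorem 1.** *Let $\kappa<\infty$, let $S$ be produced by Algorithm 1 with the sorted $\ell_1$ pilot, and let $W\sim W_p(N,\Psi)$. For every $\Psi\in\mathcal P(s,\kappa)$, every $\mu$ and every law of $\xi$,*
$$d_{TV}\big([S],[W]\big)\le C\,r,\qquad r=\sqrt{\frac{s\log(em/s)}{p\,\min(n,p)}},$$
*where $C$ depends only on $\kappa$ and $q$.*

The proof is in Appendix C.1.

For $n\le p$, the bound tends to zero whenever the average degree is $o(n/\log p)$. For $n\ge p$, it tends to zero whenever $s=o(p^2)$. The sorted $\ell_1$ norm lets a single procedure cover this whole range without knowing $s$.

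With a known centre, $N=n$. With an unknown centre and $r\to0$, letting $q$ grow slowly enough gives $N=(1-o(1))n$ while the distance still tends to zero.

### 2.3 Control of false edges

The correlation matrix of $S$ is a function of $[S]$. Theorem 1 therefore has the following consequence.

**Corollary 2.** *In the setting of Theorem 1, let $\widehat R$ be the correlation matrix of $S$. Let $\widehat R_G$ be the sample correlation matrix of $N+1$ independent $\mathcal N_p(\mu,\Psi)$ observations. For every measurable $\varphi$ with values in $[0,1]$, possibly depending on $\Psi$,*
$$\big|\mathbb E\varphi(\widehat R)-\mathbb E\varphi(\widehat R_G)\big|\le C\,r .$$

Thus, for every tuning sequence, stochastic Tslope on elliptical data and Gslope on Gaussian data agree to within $Cr$ in each of these quantities:

- the probability of joining distinct connectivity components;
- the false discovery rate, and its distant version, which counts as false only edges between distinct components;
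- the power and the expected F1 score;
- the probability of recovering the support, or the pattern of tied entries.

The same holds for any other Gaussian method used in Step 5. For example, take Glasso with penalty $\lambda\sum_{i\ne j}|\theta_{ij}|$ and $\lambda=t/\sqrt{N-1+t^2}$, where $t$ is the $1-\alpha/(2m)$ quantile of Student's distribution with $N-1$ degrees of freedom. On Gaussian data it joins distinct components with probability at most $\alpha$ (Riccobello et al., 2022, Theorem 3). After reweighting, it does so with probability at most $\alpha+Cr$ under every elliptical law, including the multivariate Cauchy.

## 3 The cost of an unknown radial distribution

We now ask whether another method could do better. Take $\mu=0$ known, and define the deficiency (Le Cam, 1986)
$$\Delta(n,p,s,\kappa)=\inf_K\ \sup_{\Psi\in\mathcal P(s,\kappa)}\ \sup_{\text{law of }\xi}\ d_{TV}\big(K(x_1,\dots,x_n),[W]\big),\qquad W\sim W_p(n,\Psi).$$
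The infimum is over all randomized maps $K$, with no restriction on computation.

**Theorem 3.**

*(a) There is an absolute constant $C$ such that, for $n\ge Cp$,*
$$\Delta(n,p,s,\infty)\le C\,\frac{\sqrt{s\log(em/s)}}{p}.$$

*(b) For every $\kappa>1$ there are $c,C>0$ such that, for $s\ge Cp$ and $n\ge s/p+\log p$,*
$$\Delta(n,p,s,\kappa)\ge c\,\frac{\sqrt s}{p}.$$

Part (a) needs no condition on the spectrum, but uses a pilot based on exhaustive search. It is proved in Appendix C.2, and part (b) in Appendix D.

**Corollary 4.** *Fix $1<\kappa<\infty$, and let $p\to\infty$ with $\liminf n/p>0$. Then $\Delta(n,p,s,\kappa)\to0$ if and only if $s=o(p^2)$. The same holds for $\kappa=\infty$ if $n\ge Cp$.*

*Proof.* Sufficiency follows from Theorem 1 or Theorem 3(a). If $s/p^2$ stays away from zero along a subsequence, apply Theorem 3(b) to the subclass with at most $\lfloor\min(s,np/2)\rfloor$ edges. ∎

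These bounds also hold for the Le Cam distance between two experiments for the shape matrix. The first observes the $n$ directions, whose law is common to all elliptical distributions with shape $\Psi$. The second observes a Gaussian data matrix $X$ up to one scalar, that is, $X/\|X\|_F$. The second experiment determines the first, and $[X'X]$ is sufficient for it. Our reductions use only directions, and the lower bound is proved for directions.

## 4 Approximating a Wishart matrix

Measure the error of a pilot by the traceless matrix
$$E=\frac{p\,\Psi^{1/2}\widehat\Theta\Psi^{1/2}}{\operatorname{tr}(\Psi\widehat\Theta)}-I .$$
After a truncation, one reweighted observation has $\chi^2$-divergence $O(\|E\|_F^2/p)$ from a Gaussian vector. Adding these divergences over the sample would require $\|E\|_F^2=o(p/n)$, which is unattainable even for diagonal $\Psi$.

However, only the sum of the outer products has to look Gaussian. In this sum, the departures from normality other than those of the covariance do not accumulate.

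**Theorem 5.** *Let $Y_1,\dots,Y_\ell$ be independent copies of a $q\times p$ random matrix $Y$ that has the same law as $-Y$. Let $\chi^2(Y)$ be its $\chi^2$-divergence from a standard Gaussian matrix. Then, with an absolute constant $C$,*
$$d_{TV}\Big(\sum_{k=1}^\ell Y_k'Y_k,\ W_p(\ell q,I)\Big)\le C\Big(\sqrt\ell\,\big\|\operatorname{Cov}(\operatorname{vec}Y)-I\big\|_F+\sqrt{\chi^2(Y)}\Big).$$

The proof, in Appendix A.2, averages the likelihood ratio over rotations of the sample. Han and Niles-Weed (2024) obtain bounds free of the sample size for averages over permutations. Comparing sufficient statistics rather than samples is also the basis of sample amplification (Axelrod et al., 2024).

Theorem 5 yields a bound for any pilot and any shape matrix. Put
$$\omega(\widehat\Theta)=\min\Big\{1,\ (1+\|E\|_{op})\,\|E\|_F\,\frac{\sqrt{n+p}}{p}\Big\}.$$

**Theorem 6.** *For any pilot and any positive definite $\Psi$, Algorithm 1 satisfies*
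$$d_{TV}([S],[W])\le C_q\,\mathbb E\,\omega(\widehat\Theta),\qquad W\sim W_p(N,\Psi),$$
*where $\widehat\Theta$ is the pilot computed from $n_0$ independent $\mathcal N_p(0,\Psi)$ vectors.*

The proof is in Appendix B. For $n\le p$ and bounded $\|E\|_{op}$, all that is required of the pilot is consistency in the weak sense that $\|E\|_F^2/p\to0$ in probability.

## 5 Discussion

In sparse high-dimensional graphical models, elliptical heavy tails cost asymptotically nothing beyond the overall scale. One randomized reweighting transfers Gaussian results about the shape matrix, including their exact constants and limit laws. With a known centre only directions are used, so the radii may even depend on each other and on the directions.

The results have limits. They concern Algorithm 1, and we make no claim about the fixed points of the deterministic EM iteration. Corollary 2 shows that the distant false discovery rate of stochastic Tslope is asymptotically that of Gslope; it does not determine the Gaussian value. The bounds of Theorem 3 differ by the square root of a logarithm, and for $n=o(p)$ we have not shown that the condition $r\to0$ is necessary. Finally, the constants are not optimized, and we have not studied the algorithm by simulation.

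# APPENDIX

Positive constants $c,C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

## A The Wishart approximation

### A.1 Three standard facts

**(F1)** Let $G,\widetilde G$ be jointly Gaussian vectors, each standard, whose cross-covariance matrix has operator norm $\rho$. If the Hermite expansions of $f$ and $g$ contain only degrees at least $d$, then
$$|\mathbb Ef(G)g(\widetilde G)|\le\rho^d\|f\|_2\|g\|_2.$$
Indeed, conditional expectation acts on the $j$th Wiener chaos as the $j$th symmetric tensor power of the cross-covariance (Janson, 1997, Chapter 4).

**(F2)** Let $U$ be a uniformly distributed $p\times q$ matrix with orthonormal columns, and let $B$ be symmetric and traceless. Then $\mathbb EU'BU=0$ and, for $j\ge1$,
$$\big(\mathbb E\|U'BU\|_F^j\big)^{1/j}\le C_q\big(\sqrt j\,\|B\|_F+j\,\|B\|_{op}\big)/p.$$
By polarization it suffices to treat $u'Bu$ with $u$ uniform on the sphere. For a standard Gaussian vector $g$, independence of length and direction gives $\mathbb E|g'Bg|^j\ge p^j\,\mathbb E|u'Bu|^j$. Now apply the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1).

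**(F3)** Write $h^2(f,g)=1-\int\sqrt{fg}$. The laws of $a\chi_d^2$ and $\tilde a\chi_d^2$ satisfy
$$h^2=1-\cosh\big(\tfrac12\log(a/\tilde a)\big)^{-d/2}\asymp\min\{1,\ d\log^2(a/\tilde a)\}.$$
In particular, their total variation distance is at most $C\sqrt d\,|\log(a/\tilde a)|$.

### A.2 Proof of Theorem 5

Let $\eta$ be the quantity in parentheses on the right side of the theorem. We may assume that $\eta$ is smaller than a suitable absolute constant.

The density of $Y$ with respect to the standard Gaussian law is even. It therefore has the form $1+f_2+f_4$, where $f_2$ has Hermite degree $2$ and $f_4$ contains only degrees at least $4$. Moreover,
$$\|f_2\|_2=2^{-1/2}\|\operatorname{Cov}(\operatorname{vec}Y)-I\|_F\le\eta/\sqrt\ell,\qquad\|f_4\|_2\le\eta.$$

Stack the $Y_k$ into an $\ell q\times p$ matrix. Its density is $\sum_{I\subset\{1,\dots,\ell\}}f_I$, where $f_I=\prod_{k\in I}(f_2+f_4)(Y_k)$.

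Multiplying the stacked matrix on the left by an independent Haar orthogonal matrix $O$ does not change $\sum_kY_k'Y_k$. It replaces the density by its image under $\Pi$, the orthogonal projection onto functions invariant under such multiplications. Hence
$$d_{TV}\le\frac12\sum_{I\ne\emptyset}\|\Pi f_I\|_2.\tag{4}$$

Fix $I$ with $|I|=j$, and let $O_{II}$ be the corresponding $jq\times jq$ principal submatrix of $O$. For unit vectors $a,b$ we have $P(a'Ob>t)\le e^{-\ell qt^2/2}$. Taking $1/4$-nets for $a$ and $b$ gives
$$P(\|O_{II}\|_{op}>2t)\le81^{jq}e^{-\ell qt^2/2}.$$
Integrating this tail,
$$\big(\mathbb E\|O_{II}\|_{op}^{4j}\big)^{1/(4j)}\le\rho_j:=C\sqrt{j/\ell}.$$

Expand $f_I$ into $2^j$ products. Let $g$ be one with $i$ factors $f_2$ and $j-i$ factors $f_4$. It depends only on the blocks in $I$, and its Hermite degrees are at least $d=2i+4(j-i)$, where $d\le4j$.

Let $G$ be a standard Gaussian $\ell q\times p$ matrix. Given $O$, the blocks indexed by $I$ in $OG$ and in $G$ have cross-covariance $O_{II}\otimes I_p$. By (F1),
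$$\|\Pi g\|_2^2=\mathbb E\,g(G)g(OG)\le\mathbb E\|O_{II}\|_{op}^d\,\|g\|_2^2\le\rho_j^d\,\|f_2\|_2^{2i}\,\|f_4\|_2^{2(j-i)}.$$
Taking square roots and summing over the products,
$$\|\Pi f_I\|_2\le\big(\rho_j\|f_2\|_2+\rho_j^2\|f_4\|_2\big)^j\le(Cj\eta/\ell)^j.$$
There are at most $(e\ell/j)^j$ sets of size $j$. So the right side of (4) is at most $\sum_{j\ge1}(eC\eta)^j\le2eC\eta$. ∎

## B Proof of Theorem 6

### B.1 One stochastic E-step

**Lemma 7.** *Let $\widehat\Theta$ be deterministic with $\operatorname{tr}(\Psi\widehat\Theta)=p$. For any set $I$ of blocks,*
$$d_{TV}\big(S(I,\widehat\Theta),\,W_p(q|I|,\Psi)\big)\le C_q\,\omega(\widehat\Theta).$$

*Proof.* After conjugating by $\Psi^{-1/2}$, we may take $\Psi$ to be the identity and $\widehat\Theta=I_p+E$. We may also assume that $\omega=\omega(\widehat\Theta)$ is small.

The row space of a block is uniformly distributed. Choose a random orthonormal basis $U$ of it, so that $U$ is as in (F2). Put $\varepsilon=U'EU$ and $|\varepsilon|=\|\varepsilon\|_F$. By (3), the block contributes $UMU'$, where
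$$M\mid U\sim W_q\big(p,(I_q+\varepsilon)^{-1}\big).$$

*Truncation.* By (F2), $\mathbb E|\varepsilon|^4\le C\|E\|_F^4/p^4$ and
$$P(|\varepsilon|>t)\le C\exp\big(-c\min\{p^2t^2/\|E\|_F^2,\ pt/\|E\|_{op}\}\big).$$
Let $t_0=c_1/(1+\|E\|_{op})$ with $c_1\le1/4$ small. Since $\|E\|_F^2/p\le\omega^2$ is also small,
$$P(|\varepsilon|>t)\le Ce^{-4pt^2}\qquad\text{for }t\le t_0.\tag{5}$$
In the law of $M$, replace $\varepsilon$ by $\tilde\varepsilon=\varepsilon\mathbf 1\{|\varepsilon|\le t_0\}$. Doing so for all blocks costs at most $n\,\mathbb E|\varepsilon|^2/t_0^2\le C\omega^2$ in total variation.

Set $Y=OM^{1/2}U'$, with $O$ an independent Haar $q\times q$ matrix. Then $Y'Y=UMU'$, and $Y$ has the same law as $-Y$. If $\tilde\varepsilon$ were identically zero, $Y$ would be standard Gaussian, by the polar decomposition of a Gaussian matrix. We now bound the two terms in Theorem 5.

*The divergence.* Given $U$, the likelihood ratio of $M$ with respect to $W_q(p,I_q)$ has second moment
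$$\det(I_q+\tilde\varepsilon)^p\det(I_q+2\tilde\varepsilon)^{-p/2}\le e^{p|\tilde\varepsilon|^2}.$$
By data processing, the Cauchy–Schwarz inequality and (5),
$$\chi^2(Y)\le\mathbb E\big[p|\tilde\varepsilon|^2e^{p|\tilde\varepsilon|^2}\big]\le p\,(\mathbb E|\varepsilon|^4)^{1/2}\big(\mathbb Ee^{2p|\tilde\varepsilon|^2}\big)^{1/2}\le C\|E\|_F^2/p.$$

*The covariance.* Because of the factor $O$, the rows of $Y$ are uncorrelated, with common covariance $\mathbb EY'Y/q$. Put $D=(I_q+\tilde\varepsilon)^{-1}-I_q$. Then
$$\mathbb EY'Y-qI_p=p\,\mathbb EUDU',\qquad|D|\le2|\varepsilon|,\qquad|D+\tilde\varepsilon|\le2|\varepsilon|^2.$$
We test this matrix against symmetric $B$ with $\|B\|_F=1$. If $B$ is traceless, Cauchy–Schwarz and (F2) give
$$p\,|\mathbb E\operatorname{tr}(U'BUD)|\le C\|E\|_F/p.$$
For $B=I_p/\sqrt p$, note that $\mathbb E\varepsilon=0$ implies $|\mathbb E\tilde\varepsilon|\le\mathbb E|\varepsilon|^2/t_0$. Hence
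$$\sqrt p\,|\mathbb E\operatorname{tr}D|\le C\sqrt p\,\mathbb E|\varepsilon|^2/t_0\le C\|E\|_F/p,$$
where the last step uses $\|E\|_F\le Ct_0\sqrt p$. Together these give
$$\|\mathbb EY'Y-qI_p\|_F\le C\|E\|_F/p.\tag{6}$$

Theorem 5 now bounds the remaining distance by $C\|E\|_F(\sqrt n/p+1/\sqrt p)\le C\omega$. ∎

### B.2 Combining the folds

Write $\bar\omega=\mathbb E\omega(\widehat\Theta)$ and $N_j=q|I_j|$. Define
$$\bar S_j=[\Psi^{-1/2}S_j\Psi^{-1/2}],\qquad A_i=\Psi^{1/2}\widehat\Theta_i\Psi^{1/2},$$
and let $E_i$ be the error matrix of $\widehat\Theta_i$. Let $\bar W_j=[W_j]$ for independent $W_j\sim W_p(N_j,I)$, also independent of the data. We treat the normalized matrices first and their relative scales second.

*Normalized matrices.* Let $\mathcal D$ denote the blocks of $I_1$. Rescaling a pilot only rescales the output of (3). So Lemma 7, applied conditionally on $\mathcal D$, gives
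$$d_{TV}\big((\mathcal D,\bar S_2,\bar S_3),(\mathcal D,\bar W_2,\bar W_3)\big)\le C\bar\omega.\tag{7}$$

The pair $(E_2,\bar S_1)$ is generated from $(\mathcal D,\bar S_2)$ with fresh randomness. Apply the same operation to $(\mathcal D,\bar W_2)$. The rows of $OY$ in Step 3 then have exactly the directions of a Gaussian sample independent of $(\mathcal D,\bar W_3)$. Call the resulting pilot error $E_2^\circ$.

Conditionally on $(E_2^\circ,\bar W_2,\bar W_3)$, the blocks $\mathcal D$ keep their original law, so Lemma 7 applies again. Combining it with (7),
$$d_{TV}\big((E_2,\bar S_1,\bar S_2,\bar S_3),(E_2^\circ,\bar W_1,\bar W_2,\bar W_3)\big)\le C\bar\omega.\tag{8}$$
Here $E_2^\circ$ is independent of $(\bar W_1,\bar W_3)$.

*Relative scales.* Let $T_j=\sum_{k\in I_j}\operatorname{tr}V_k$. Let $\mathcal G$ be generated by the data, the rotation in Step 3, and the matrices $V_k/T_j$ for $k\in I_j$ and $j=1,2,3$. The length and direction of a standard Gaussian array are independent. Hence the $T_j\sim\chi^2_{N_jp}$ are independent of each other and of $\mathcal G$.

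The matrices $\bar S_j$, $A_1$ and $A_2$ are $\mathcal G$-measurable. Put
$$a_1=\operatorname{tr}(A_2\bar S_1),\qquad a_2=\operatorname{tr}(A_1\bar S_2),\qquad a_3=\operatorname{tr}(A_1\bar S_3)=\operatorname{tr}(A_2\bar S_3),$$
where the last equality is Step 4. By (3), $\operatorname{tr}(\widehat\Theta\,S(I_j,\widehat\Theta))=T_j$, and therefore
$$\Psi^{-1/2}S\Psi^{-1/2}=\sum_{j=1}^3T_j\bar S_j/a_j .$$
Multiply this sum by $a_3$ and condition on $\mathcal G$. By (F3), its distance from $\sum_jT_j\bar S_j$ is at most
$$\sum_{j=1}^2\mathbb E\min\big\{1,\ C\sqrt{Np}\,|\log(a_j/a_3)|\big\}.\tag{9}$$

The two ratios are
$$\frac{a_1}{a_3}=\frac{1+\operatorname{tr}(E_2\bar S_1)}{1+\operatorname{tr}(E_2\bar S_3)},\qquad\frac{a_2}{a_3}=\frac{1+\operatorname{tr}(E_1\bar S_2)}{1+\operatorname{tr}(E_1\bar S_3)}.$$
The integrands in (9) are bounded by one. By (7) and (8), at a cost of $C\bar\omega$ we may replace the $\bar S_j$ in each ratio by $\bar W_j$ independent of the error matrix in that ratio.

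For fixed traceless $E$ we have $\mathbb E\{\operatorname{tr}(EW_j)\}^2=2N_j\|E\|_F^2$. Since $\operatorname{tr}W_j$ is independent of $\bar W_j$,
$$\mathbb E\{\operatorname{tr}(E\bar W_j)\}^2\le\frac{2\|E\|_F^2}{N_jp^2}.$$
Also, $\min\{1,L|\log(1+x)|\}\le2L|x|$ for $L\ge1$. Thus, given $E$, each term of (9) is at most $\min\{1,C\|E\|_F/\sqrt p\}\le C\omega$. So (9) is at most $C\bar\omega$.

Finally, by (8), $\sum_jT_j\bar S_j$ is within $C\bar\omega$ of $\sum_jT_j\bar W_j$, with all six factors independent. This last sum has law $W_p(N,I)$. Conjugating by $\Psi^{1/2}$ and dividing by the trace proves the theorem. ∎

## C Proofs of the upper bounds

By Theorem 6 it suffices to bound $\mathbb E\omega$ for a pilot computed from Gaussian vectors $z_1,\dots,z_{n_0}$.

### C.1 Proof of Theorem 1

Write $\Psi=DRD$, with $D$ diagonal and $R$ a correlation matrix, and put $\Omega=R^{-1}$. Since $s\ge p$, we have $r^2\ge c\log p/\min(n,p)$. We may assume that $r$ is small, so that $n_0$ exceeds a large multiple of $\log p$.

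*The sorted errors.* Let $\zeta_{ij}=\widetilde R_{ij}-R_{ij}$. Since $\mathbb E\operatorname{sign}(z_{ki}z_{kj})=(2/\pi)\arcsin R_{ij}$, Hoeffding's inequality gives
$$P(|\zeta_{ij}|>t)\le2e^{-2n_0t^2/\pi^2}.$$
Hence $Z_{ij}=\exp(n_0\zeta_{ij}^2/20)$ satisfies $\mathbb EZ_{ij}^2\le3$.

The variable $Z_{ij}$ is an even function of columns $i$ and $j$ of the Gaussian data. For disjoint pairs, (F1) with $d=2$, applied after whitening each pair, gives
$$|\operatorname{Cov}(Z_{ij},Z_{kl})|\le3\kappa^2(R_{ik}^2+R_{il}^2+R_{jk}^2+R_{jl}^2).$$
The rows of $R$ have norm at most $\kappa$, and each pair meets at most $2p$ pairs. So the average $\bar Z$ over all $m$ pairs has variance at most $C/p$. Its mean is at most $\sqrt3$, and thus $\bar Z\le e$ with probability at least $1-C/p$.

On this event $k\exp(n_0|\zeta|_{(k)}^2/20)\le em$ for every $k$. Consequently $2|\zeta|_{(k)}\le\lambda_k$ for every $k$.

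*The basic inequality.* Put $H=\widehat\Omega-\Omega$. On the event above, $|\operatorname{tr}(H(\widetilde R-R))|\le J_\lambda(H)$. As in Bellec et al. (2018),
$$J_\lambda(\Omega)-J_\lambda(\widehat\Omega)\le\sum_{k\le s}\lambda_k|H|_{(k)}-\sum_{k>s}\lambda_k|H|_{(k)}.$$
To see this, bound $J_\lambda(\widehat\Omega)$ from below by a particular assignment of the weights. Give the first $s$ weights to $s$ pairs containing the support of $\Omega$, in decreasing order of $|\Omega_{ij}|$. Give the rest to the other pairs, in decreasing order of $|H_{ij}|$.

The function $-\log\det$ is $\kappa^{-2}$-strongly convex on the constraint set, which contains $\Omega$. Therefore
$$\frac{\|H\|_F^2}{2\kappa^2}\le J_\lambda(H)+J_\lambda(\Omega)-J_\lambda(\widehat\Omega)\le2\Big(\sum_{k\le s}\lambda_k^2\Big)^{1/2}\|H\|_F.$$
This gives $\|H\|_F^2\le Cs\log(em/s)/n$.

*The marginal scales.* Up to a common factor, $\widehat D_{ii}=D_{ii}e^{\eta_i}$, where $\eta_i$ is an average of $n_0$ independent centred copies of $\log|\mathcal N(0,1)|$. So $\mathbb E\sum_i\eta_i^2\le Cp/n$. By Bernstein's inequality, $\max_i|\eta_i|\le1$ with probability at least $1-2pe^{-cn_0}$.

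On the intersection of the two events,
$$\|E\|_{op}\le C,\qquad\|E\|_F^2\le C\Big(\|H\|_F^2+\sum_i\eta_i^2\Big).$$
It follows that
$$\mathbb E\omega\le\frac Cp+2pe^{-cn_0}+C\sqrt{\frac{s\log(em/s)\,(n+p)}{np^2}}\le Cr.\qquad∎$$

### C.2 Proof of Theorem 3(a)

We construct a pilot in two stages, each using half of its sample.

*Preliminary whitening.* The sets $\{z:|a'z|\le|b'z|\}$ form a class of VC dimension $O(p)$. With probability at least $1-e^{-p}$, their empirical probabilities are uniformly within $C\sqrt{p/n}$ of the true ones.

Following Yatracos (1985), choose $\widetilde\Psi$ whose Gaussian law matches these empirical probabilities to the same accuracy. Let $a,b$ be generalized eigenvectors of $(\Psi,\widetilde\Psi)$ for the smallest and largest eigenvalues, with $a'\widetilde\Psi a=b'\widetilde\Psi b$ and $a'\widetilde\Psi b=0$. The corresponding set has probability $1/2$ under $\widetilde\Psi$. Under $\Psi$ it has probability $(2/\pi)\arctan\sqrt\gamma$, where $\gamma$ is the ratio of the extreme eigenvalues. Hence
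$$\gamma\le1+\rho,\qquad\rho=C\sqrt{p/n}\le1/4.$$

Transform the remaining data by $\widetilde\Psi^{-1/2}$; the loss $\omega$ is invariant under a change of coordinates. Normalize the transformed $\Psi$ to have trace $p$. Then $\Psi$ and $\Theta$ are both within $\rho$ of $I$ in operator norm. Moreover, $\Theta$ lies in one of $\binom ms$ known linear spaces of dimension $p+s\le2s$.

*Selection from a net.* In each of these spaces, take a Frobenius $\sqrt{s/n}$-net of the matrices within $\rho$ of $I$ in operator norm. This set has Frobenius diameter at most $Cp/\sqrt n$. The union of the nets therefore has at most $e^L$ elements, where $L=Cs\log(em/s)\ge p$.

Let $S^\circ$ be the sample average of $p\,zz'/|z|^2$. Let $\widehat\Theta$ maximize $\log\det\Gamma-\operatorname{tr}(\Gamma S^\circ)$ over $\Gamma$ in the union of the nets. If either stage has no candidate, return the identity.

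We have
$$\mathbb ES^\circ=\Psi^{1/2}\,\mathbb E[p\,uu'/(u'\Psi u)]\,\Psi^{1/2}.$$
The computation of (6) applies with $q=1$, $E=\Psi-I$ and $t_0=1/4$, and no truncation occurs. It gives $\|\mathbb ES^\circ-\Psi\|_F\le C/\sqrt n$.

For a candidate $\Gamma$, put $H=\Gamma-\Theta$. Up to an additive constant, $p\,z'Hz/|z|^2$ equals $p\,u'Bu/(u'\Psi u)$, where
$$B=\Psi^{1/2}\big(H-p^{-1}\operatorname{tr}(\Psi H)I\big)\Psi^{1/2}.$$
This $B$ is traceless, with $\|B\|_F\le C\|H\|_F$ and $\|B\|_{op}\le C$. By (F2), the centred variable has log moment generating function at most $Ct^2\|H\|_F^2$ for $|t|\le c$.

Chernoff's bound, a union bound and the bias estimate show that, with probability at least $1-2e^{-L}$, every candidate satisfies
$$|\operatorname{tr}(H(S^\circ-\Psi))|\le C\big(\|H\|_F\sqrt{L/n}+L/n\big).$$
On the candidate set, the population criterion $\log\det\Gamma-\operatorname{tr}(\Gamma\Psi)$ falls short of its maximum by an amount between $c\|H\|_F^2$ and $C\|H\|_F^2$. Comparing $\widehat\Theta$ with the net point closest to $\Theta$ gives $\|\widehat\Theta-\Theta\|_F^2\le CL/n$. Hence
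$$\mathbb E\omega\le3e^{-p}+C\sqrt L/p\le C\sqrt L/p.\qquad∎$$

## D Proof of Theorem 3(b)

We construct a bounded decision problem in which the Gaussian sample, known up to a scalar, does better than its directions.

### D.1 A prior and a decision problem

Let $b=\lfloor s/p\rfloor$, which we may assume exceeds a large constant chosen last. Partition the nodes into components $B$ of sizes $b_B\in[b,2b)$. The complete graphs on these components have at most $pb\le s$ edges in total.

Put $d=C_0n$. Under the prior $\pi$, the matrix $\Theta$ is block diagonal with independent blocks
$$\Theta_B\sim W_{b_B}\big(d,\ I/(d-b_B-1)\big).$$
Then $\mathbb E\Psi=I$. Since $n\ge b+\log p$, the standard bounds on the singular values of Gaussian matrices give
$$\pi\{\Psi\notin\mathcal P(s,\kappa)\}\le2pe^{-cd}\le1/p$$
when $C_0=C_0(\kappa)$ is large.

Let $X$ have independent $\mathcal N_p(0,\Psi)$ rows $x_k$. Write $\bar X=X/\|X\|_F$, and let $U=(u_1,\dots,u_n)$ be the directions of the rows. Let $i_X$, $i_{\bar X}$ and $i_U$ be the logarithms of the respective posterior densities with respect to $\pi$, evaluated at the true $\Theta$.

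Consider a map $K$ whose error in the definition of $\Delta$ is at most $\delta$. Take $\log\xi$ uniform on $[-L,L]$. As $L\to\infty$, the elliptical sample approaches in total variation a sample made of $U$ and independent lengths of known law. Also, $\bar X$ can be generated from $[X'X]$ by a Haar rotation. So $\bar X$ can be simulated from $U$ with prior-averaged error arbitrarily close to, or below, $\delta+1/p$.

Fix $t\in\mathbb R$. An action is a set $\mathcal S$ of matrices with $\pi(\mathcal S)\le e^{-t}$, and its gain is
$$\mathbf 1\{\Theta\in\mathcal S\}-e^t\pi(\mathcal S)\in[-1,1].$$
The Bayes action is the set on which the posterior density exceeds $e^t$. Since $U$ is a function of $\bar X$, the difference between the two Bayes gains is
$$\mathbb E\Big[\big(1-e^{t-i_{\bar X}}\big)\big(\mathbf 1\{i_{\bar X}>t\}-\mathbf 1\{i_U>t\}\big)\Big].$$
The integrand is nonnegative, and the simulation bounds the difference by $2(\delta+1/p)$. Hence, for every $t$,
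$$P(i_U\le t\le i_{\bar X}-1)\le4(\delta+1/p).\tag{10}$$

### D.2 Three estimates

**(i) $\operatorname{Var}(i_X)\le Cpb$.**

For a component $B$, put
$$P_B=(d-b_B-1)\Theta_B,\qquad Q_B=\Theta_B^{1/2}X_B'X_B\Theta_B^{1/2}.$$
These are independent standard Wishart matrices with $d$ and $n$ degrees of freedom. By conjugacy, up to a constant,
$$i_X=\sum_B\big\{g_{d+n}(P_B+Q_B)-g_d(P_B)\big\},\qquad g_k(W)=\tfrac k2\log\det W-\tfrac12\operatorname{tr}W.$$

Let $W\sim W_{b_B}(k,I)$ with $k\ge d$. Bartlett's decomposition writes $g_k(W)$ as a sum of independent terms. There are $\binom{b_B}2$ terms $-\chi^2_1/2$. For each $0\le j<b_B$, there is also a term
$$\Big(\frac{k-j}2\log T-\frac T2\Big)+\frac j2\log T,\qquad T\sim\chi^2_{k-j},$$
whose variance is $O(1+j^2/k)$. So $\operatorname{Var}g_k(W)\le Cb^2$. Summing over at most $p/b$ independent components proves (i).

**(ii) For each $\epsilon>0$ there is $C_\epsilon$ with $P(|i_X-i_{\bar X}|>C_\epsilon)\le\epsilon$.**

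Let $v=\log\|X\|_F^2$. In terms of its conditional densities,
$$i_X-i_{\bar X}=\log\frac{f(v\mid\bar X,\Theta)}{f(v\mid\bar X)}.$$
A log-likelihood ratio falls below $-y$ with probability at most $e^{-y}$, so only the upper tail needs proof. The numerator is the density of a shifted $\log\chi^2_{np}$ variable, and is at most $C\sqrt{np}$.

The inverse Wishart moments are $\operatorname{Var}\Psi_{ij}=O(1/d)$ and, for $i\ne j$, $\operatorname{Cov}(\Psi_{ii},\Psi_{jj})=O(1/d^2)$ within a component. They give $\mathbb E\|X\|_F^2=np$ and
$$\operatorname{Var}\|X\|_F^2=2n\,\mathbb E\operatorname{tr}\Psi^2+n^2\operatorname{Var}\operatorname{tr}\Psi\le Cnp.$$
Thus, with probability at least $1-\epsilon/3$, $v$ lies in a fixed interval $J$ of length $O_\epsilon(1/\sqrt{np})$. The event that $v\in J$ and $f(v\mid\bar X)<\epsilon/(3|J|)$ has probability at most $\epsilon/3$. This proves (ii).

**(iii) $P(i_X-i_U\ge cb)\ge c$.**

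Let $v_k=|x_k|^2$ and $a_k=u_k'\Theta u_k$. Given $(\Theta,U,v_1,\dots,v_{k-1})$, the variable $v_k$ has the density $f_k$ of $\chi_p^2/a_k$. Let $\bar f_k$ be its density given only $(U,v_1,\dots,v_{k-1})$, and put $h_k=h(f_k,\bar f_k)$. Then
$$i_X-i_U=\sum_k\log(f_k/\bar f_k)(v_k).$$
The conditional mean of $(\bar f_k/f_k)^{1/2}(v_k)$ is $1-h_k^2\le e^{-h_k^2}$. Successive conditioning gives
$$\mathbb E\exp\Big(\sum_kh_k^2-\tfrac12(i_X-i_U)\Big)\le1.\tag{11}$$

We first bound $\mathbb Eh_k^2$ from below. Let $\widetilde\Theta$ be an independent draw from the posterior given $X$, with corresponding $\tilde a_k$ and $\tilde f_k$. Since $\bar f_k$ is determined by $X$, the triangle inequality gives $\mathbb Eh_k^2\ge\frac14\mathbb Eh^2(f_k,\tilde f_k)$.

Given $X$, the variable $a_k$ is a nonnegative combination of at most $p/b$ independent $\chi^2_{d+n}$ variables. Therefore $(a_k-\tilde a_k)/\mathbb E[a_k\mid X]$ has conditional variance at least $4b/(p(d+n))$ and bounded conditional kurtosis. Apply the Paley–Zygmund inequality to its square, and Markov's inequality to $a_k$ and $\tilde a_k$. This shows that
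$$|\log(a_k/\tilde a_k)|\ge c\sqrt{b/(pn)}$$
with probability at least $c$. By (F3) and $b\le n$, we obtain $\mathbb Eh_k^2\ge cb/n$.

Next we bound $\mathbb Eh_k^4$ from above. Let $f_0$ be the $\chi_p^2$ density. The triangle inequality, convexity of $h^2$ and (F3) give
$$\mathbb Eh_k^4\le16\,\mathbb Eh^4(f_k,f_0)\le Cp^2\,\mathbb E(a_k^{-1}-1)^4.$$
The vector $z=\Theta^{1/2}x_k$ is standard Gaussian and independent of $\Theta$, and
$$a_k^{-1}=\frac{z'\Psi z}{|z|^2}=\sum_Bw_B\zeta_B,\qquad w_B=\frac{|z_B|^2}{|z|^2}.$$
Given $z$, the $\zeta_B\sim(d-b_B-1)/\chi^2_{d-b_B+1}$ are independent, with mean one and fourth central moment $O(d^{-2})$. The Beta variables $w_B$ satisfy $\mathbb Ew_B^4\le C(b/p)^4$. Hence
$$\mathbb E(a_k^{-1}-1)^4\le Cd^{-2}\,\mathbb E\Big(\sum_Bw_B^2\Big)^2\le C\Big(\frac b{pn}\Big)^2,$$
and so $\mathbb Eh_k^4\le C(b/n)^2$.

Thus $\sum_kh_k^2$ has mean at least $cb$ and second moment at most $Cb^2$. By Paley–Zygmund, it exceeds $cb$ with probability at least $c$. For large $b$, (11) and Markov's inequality now give (iii).

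### D.3 Conclusion

By (i)–(iii), when $b$ is large there is an event of probability at least $c$ on which
$$i_{\bar X}-1-i_U\ge cb\qquad\text{and}\qquad|i_{\bar X}-\mathbb Ei_X|\le C\sqrt{pb}.$$
On this event, $[i_U,\,i_{\bar X}-1]$ contains an interval of length $cb$ inside a fixed window of length $C\sqrt{pb}$. Integrating (10) over $t$ in this window gives
$$cb\le C\sqrt{pb}\,(\delta+1/p).$$
Since $b$ is large, it follows that $\delta\ge c\sqrt{b/p}\ge c\sqrt s/p$. ∎
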